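# A critical dimension for group testing designs in single-index regression

Claude

*Autonomous unpublished manuscript*

## Summary

Single-index models remove the curse of dimensionality from smoothing. We ask whether they also remove it from the formation of groups, when specimens are pooled according to their covariates before the index is known. We consider disjoint groups, perfect tests, covariates whose density on a cube is bounded above and below, and a conditional prevalence of known order of magnitude. For single- and multiple-index models we find the minimax integrated squared error over all one-stage designs and all estimators, up to constants that do not depend on the sample size, the number of tests or the prevalence. For a single index and a link with two derivatives, ignorance of the index never costs more than a constant factor if there are at most five covariates. With six or more the cost can be unbounded, the exponent of the rate can depend on the dimension, and both random pooling and homogeneous pooling on a grid can be suboptimal by a polynomial factor. If the derivative of the link is bounded away from zero, a two-stage design removes the loss in every dimension and has the best rate among all sequential designs.

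*Some key words*: Curse of dimensionality; Homogeneous pooling; Minimax rate; Optimal design; Single-index model; Two-stage design.

## 1. Introduction

In group testing, $N$ individuals have covariates $X_i$ and binary statuses $Y_i$, but a laboratory reports only

$$Y_j^*=\max_{i\in G_j}Y_i\quad(j=1,\ldots,J),\tag{1}$$

where $G_1,\ldots,G_J$ are disjoint groups of sizes $n_1,\ldots,n_J$. The aim is to estimate $p(x)=\mathrm{pr}(Y=1\mid X=x)$.

For groups formed at random, Delaigle & Meister (2011) constructed a nonparametric estimator of $p$. Delaigle et al. (2014) improved it for groups of unequal size. For $d$-variate covariates they also treated the model in which $p$ depends only on an index $\beta^{\mathrm T}x$, and recovered the univariate rate for every $d$. This mirrors what happens with ungrouped data (Gaïffas & Lecué, 2007). See Wang et al. (2014) and Lin & Wang (2018) for other single-index methods for pooled data.

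Random pooling is costly when the disease is rare, since it multiplies the variance by a factor of the order of the group size. Delaigle & Hall (2012) showed that, for moderate group sizes, this factor disappears if individuals with similar covariates are pooled. Pooling by covariates has also been studied in parametric models; see Vansteelandt et al. (2000), Mitchell et al. (2014), Agarwal et al. (2024) and Javanmard et al. (2024).

Can the two gains be had together? That is, can we form groups so that a single-index model is estimated as accurately as if the covariate were univariate and the pools homogeneous? We would like to pool individuals with similar values of $\beta^{\mathrm T}X$, but $\beta$ is unknown when the specimens are mixed, and mixing cannot be undone. As far as we know, this design problem has not been studied.

A rough calculation suggests the answer. Neighbouring covariates are about $N^{-1/d}$ apart. This is always less than the bandwidth $N^{-1/(d+4)}$ of a fully nonparametric estimator, but it exceeds the single-index bandwidth $N^{-1/5}$ once $d>5$. The calculation is not conclusive, because groups need not be compact. They could be needles or thin plates, of unequal sizes, chosen by searching the whole sample for favourable configurations.

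We show that no such device improves on a simple design, which tests very tight clusters and ignores everyone else. Theorem 1 gives the resulting minimax rate, with no logarithmic gap. For $k$ indices and smoothness $s$, the critical dimension is $2s+k$. Theorem 2 shows that, beyond this dimension, the two standard ways of pooling can fail to attain the rate. Theorem 3 shows that, for a single index and a link with derivative bounded away from zero, one round of feedback restores the univariate rate. Proofs are in the Appendix.

## 2. Model and designs

### 2·1. *Index models for a rare disease*

Let the pairs $(X_i,Y_i)$ be independent and identically distributed, where $X_i$ has density $f$ on $A=[0,1]^d$. We write

$$p(x)=1-\exp\{-\delta\,u(x)\},\qquad u(x)=g(B^{\mathrm T}x),\tag{2}$$

where $g$ is an unknown link and $B$ is an unknown $d\times k$ matrix with orthonormal columns. The single-index model has $k=1$ and $B=\beta$, and the fully nonparametric model has $k=d$.

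As in Delaigle & Hall (2012), $\delta\in(0,1]$ represents the order of magnitude of the prevalence, and may depend on $N$. We take it to be known. We assume that $f$ and $g$ take values in $[L^{-1},L]$ for a known constant $L$, and that $g$ has smoothness $s$. The resulting class $\mathcal U$ of functions $u$ is defined precisely in Section 4·1. Throughout, $\alpha=2s+k$.

The risk of an estimator $\hat u$ is $E\|\hat u-u\|^2$, where $\|\cdot\|$ is the norm of $L_2(A)$. If $0\le\hat u\le L$ and $\hat p=1-\exp(-\delta\hat u)$, then $\delta^{-1}\|\hat p-p\|$ lies between $e^{-L}\|\hat u-u\|$ and $\|\hat u-u\|$. The risk is therefore equivalent to the relative mean integrated squared error of $\hat p$.

### 2·2. *Designs*

A design selects at most $J$ disjoint groups, which need not cover the sample. In a *one-stage* design the groups are arbitrary, possibly randomised, functions of $X_1,\ldots,X_N$. In a *sequential* design each group may also depend on the results of earlier tests. A *two-stage* design is a sequential design in which the tests are run in two batches. In all cases a specimen is used at most once.

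## 3. Methodology

### 3·1. *A one-stage design*

Put $\bar\nu=\lfloor\min(N/J,1/\delta)\rfloor$, and define

$$v_1=0,\qquad v_\nu=\frac{\nu}{N}\Big(\frac{J\nu}{N}\Big)^{1/(\nu-1)}\quad(2\le\nu\le\bar\nu).\tag{3}$$

Roughly, $v_\nu$ is the smallest volume for which the sample contains about $J$ clusters of $\nu$ points. Note that $v_\nu\le1/J$. Larger groups contain more cases but are less tight, and the best compromise is

$$h_1=\min_{1\le\nu\le\bar\nu}\ \max\big\{(J\nu\delta)^{-1/\alpha},\ v_\nu^{1/d}\big\},\tag{4}$$

where the minimum is over integers.

Let $C_1=24L$ and $J'=\lfloor J/(2^{d+2}C_1)\rfloor$. Given $\nu\ge2$, suppose that $A$ is partitioned into convex cells with a common volume $v$ satisfying

$$C_1v_\nu\le v\le2^dC_1v_\nu.\tag{5}$$

The *selection step* is as follows.

(a) Retain the $i$th individual with probability $1/\{Lf(X_i)\}$, independently of the others.

(b) Call a cell full if it contains at least $\nu$ retained individuals.

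(c) Choose $J'$ full cells at random, and form one group of size $\nu$ from each.

If there are too few full cells, we form $J'$ arbitrary groups of size $\nu$. If $\nu=1$, we simply test the first $J'$ individuals.

Our one-stage design applies this step with the value of $\nu$ that attains (4). The cells are cubes of side $b$, where $1/b$ is a multiple of the constant $M_0$ in Lemma 5. Here and below we suppose that $J$ exceeds a sufficiently large constant, so that the constructions are possible.

### 3·2. *The estimator*

For a function $w$, let $\bar w_j=\nu^{-1}\sum_{i\in G_j}w(X_i)$ and $\pi_j(w)=1-\exp(-\nu\delta\bar w_j)$. Then $\pi_j(u)$ is the conditional mean of $Y_j^*$. Given a finite set $\mathcal N\subset\mathcal U$, we take

$$\hat u=\operatorname*{argmin}_{w\in\mathcal N}\sum_{j=1}^{J'}\{Y_j^*-\pi_j(w)\}^2.\tag{6}$$

In the one-stage procedure, $\mathcal N$ is a smallest $h_1^s$-net of $\mathcal U$ in the supremum norm on $A$.

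### 3·3. *A two-stage design for the single-index model*

Let $k=1$ and $\nu=\bar\nu$, and put

$$h_0=\{\min(J,N\delta)\}^{-1/\alpha}.\tag{7}$$

The first stage estimates $\beta$ by an average derivative (Härdle & Stoker, 1989), with the averaging done by the pooling itself. Fix a smooth function $\psi\ge0$, not identically zero, supported in the interior of $A$ and satisfying $|\partial_r\psi|\le1$ $(r=1,\ldots,d)$. Then $f_0=1$ and $f_r=1-\partial_r\psi$ are densities on $A$. With $\mu_r=\int pf_r$, integration by parts gives

$$\mu_r-\mu_0=\beta_r\,\delta\int\psi(x)\,e^{-\delta u(x)}g'(\beta^{\mathrm T}x)\,dx\quad(r=1,\ldots,d).\tag{8}$$

Take $d+1$ disjoint blocks, of the largest possible common size, from the first half of the sample. In block $r$ $(r=0,\ldots,d)$, retain each individual with probability $f_r(X_i)/\{2Lf(X_i)\}$. From the retained individuals form $J''=\lfloor J/\{16L(d+1)\}\rfloor$ consecutive groups of size $\nu$, using arbitrary members of the block if too few are retained.

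Let $\bar Y_r$ be the proportion of these groups that test positive, and put

$$\hat\mu_r=1-\{\max(1-\bar Y_r,e^{-L})\}^{1/\nu}.$$

Let $\hat\beta$ be the unit vector in the direction of $(\hat\mu_r-\hat\mu_0)_{1\le r\le d}$, defined arbitrarily if that vector vanishes.

The second stage applies the selection step to the other half of the sample. The cells are now slabs of equal volume orthogonal to $\hat\beta$. We compute (6) from these tests, taking $\mathcal N$ to be a smallest $h_0^s$-net of the members of $\mathcal U$ with index vector $\hat\beta$. Regrouping by a fitted predictor was used in parametric models by Javanmard et al. (2024).

### 3·4. *Unknown covariate density*

The constructions above use $f$, but this can be avoided. The proofs depend on the groups only through

$$D=\max_{w,w'\in\mathcal N}\Big\{\frac{\|w-w'\|^2}{2L}-\frac1{J'}\sum_{j=1}^{J'}(\bar w_j-\bar w_j')^2\Big\}\tag{9}$$

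and, in the first of the two stages, through

$$D'=(\nu\delta)^{-2}\max_{0\le r\le d}\ \max_{w\in\mathcal N_0}\Big\{\frac1{J''}\sum_{j\text{ in block }r}\pi_j(w)-\Pi_r(w)\Big\}^2.\tag{10}$$

Here $\mathcal N_0$ is a smallest $h_0^s$-net of $\mathcal U$, and $\Pi_r(w)=1-(\int e^{-\delta w}f_r)^\nu$. Neither criterion involves $f$.

When $f$ is unknown, we choose the groups to minimise $D$, or $D'$, keeping their number, their size and the available individuals unchanged. This can only reduce the criterion, so all our upper bounds remain valid.

## 4. Theoretical properties

### 4·1. *The minimax rate for one-stage designs*

Let $\ell=\lceil s\rceil-1$. Write $\|g\|_s$ for the maximum of the supremum norms of the partial derivatives of $g$ of orders $0,\ldots,\ell$ and the Hölder constants, with exponent $s-\ell$, of those of order $\ell$. Our conditions are:

(H1) $1\le k\le d$, $s>1$ and $L\ge6d^{1/2}$;

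(H2) $L^{-1}\le f\le L$ on $A$;

(H3) $\|g\|_s\le L$ and $g\ge L^{-1}$ on $\mathbb R^k$;

(H4) $1\le J\le N$ and $N^{-1}\le\delta\le1$.

Let $\mathcal U$ be the class of functions $u$ in (2) for which (H3) holds. Let $\mathcal U_+$ be the subclass for which, in addition, $\partial_1g(t)\ge L^{-1}$ when $|t|\le d^{1/2}$.

Write $R_1(\mathcal U)$ for the infimum, over one-stage designs and estimators, of the supremum of the risk over $u\in\mathcal U$ and over $f$ satisfying (H2). Define $R_2$ and $R_{\mathrm{seq}}$ likewise for two-stage and sequential designs. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $s$, $d$, $k$ and $L$.

**Theorem 1.** *Under Conditions (H1)–(H4), with $h_1$ as in (4),*

$$R_1(\mathcal U)\asymp R_1(\mathcal U_+)\asymp h_1^{2s}.$$

*The upper bound is attained by the procedure of Sections 3·1, 3·2 and 3·4. The lower bound holds for each fixed, known $f$, even if $B$ is disclosed once the groups have been formed.*

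The natural benchmark is $h_0^{2s}$, with $h_0$ defined by (7) for any $k$. Theorem 3 will show that no design can improve on this rate, even if $B$ is known in advance. When $J\ge N\delta$ it is the rate for ungrouped data, as can be seen by taking $J=N$ in Theorem 1.

To make (4) more explicit, define

$$H=\max\Big[h_0,\ \min\big\{(NJ\delta)^{-1/(\alpha+d)},\ (J\delta)^{-1/\alpha}\big\}\Big],\qquad \nu_c=\{N^\alpha(J\delta)^{-d}\}^{1/(\alpha+d)},\tag{11}$$

and let $\lambda=\log(eN/J)$.

**Corollary 1.** *Assume (H1)–(H4).*

*(i) If $d\le2s+k$, then $h_1\asymp h_0$.*

*(ii) Suppose that $d>2s+k$. If $J=N\delta\to\infty$ and $\delta\to0$, then $h_1/h_0\to\infty$. If instead $\delta$ and $n=N/J\le1/\delta$ are fixed, then $h_1=(J\delta)^{-1/\alpha}=n^{1/\alpha}h_0$ for all large $N$.*

*(iii) In all cases, $c\lambda^{-1/\alpha}H\le h_1\le CH$. Moreover, $h_1\asymp H$ if $\nu_c\ge\lambda$. The same is true if $\nu_c\le(J/N)^\epsilon$ for some $\epsilon>0$, with constants that also depend on $\epsilon$.*

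For the fully nonparametric model, part (i) always applies. For the single-index model with $s=2$ it applies when $d\le5$.

The second case in part (ii) has fixed prevalence and bounded average group size, as in Delaigle et al. (2014). With six or more covariates, the best one-stage grouping of $N$ individuals is then no better than testing $J$ of them singly, apart from a factor that does not depend on $n$ or $\delta$.

The three terms in (11) correspond to three regimes. In the first, pooling yields its full benefit, and in the last it yields none. In the middle regime the best groups have size about $\nu_c$, which can be much less than $N/J$, and the exponent depends on $d$.

### 4·2. *Random and homogeneous pooling*

**Theorem 2.** *Assume (H1)–(H4), and let $f$ be uniform. For the following designs, every estimator has maximal risk over $\mathcal U_+$ at least $ch^{2s}$.*

*(i) For any one-stage design that is independent of the covariates, $h=\min\{1,(J\delta)^{-1/\alpha}\}$.*

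*(ii) Let $J^{1/d}$ be an integer, divide $A$ into $J$ equal cubes, and pool all individuals in the same cube. Then*

$$h=\min\big\{1,\ (J\delta)^{-1/\alpha},\ (NJ^{1+1/d}\delta)^{-1/(\alpha+d+1)}\big\}.$$

When $J=N\delta$, the last term in (ii) is $J^{-(2+1/d)/(\alpha+d+1)}$, whereas the middle term in (11) is $J^{-2/(\alpha+d)}$. The former is of larger order exactly when $d>\alpha$. Beyond the critical dimension it can therefore be better to leave most specimens untested than to include them in homogeneous pools.

### 4·3. *Sequential designs*

**Theorem 3.** *Assume (H1)–(H4).*

*(i) We have $R_{\mathrm{seq}}(\mathcal U_+)\ge ch_0^{2s}$, even if $f$ and $B$ are known from the start.*

*(ii) If $k=1$ then, for every $d$, $R_2(\mathcal U_+)\asymp R_{\mathrm{seq}}(\mathcal U_+)\asymp h_0^{2s}$. The rate is attained by the procedure of Sections 3·3 and 3·4.*

Theorem 1 also holds on $\mathcal U_+$. Hence, for $k=1$, the factor gained on this class by a second stage is of exact order $(h_1/h_0)^{2s}$, and further stages gain at most a constant.

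## 5. An illustration

Take $k=1$, $s=2$, $N=J^{3/2}$ and $\delta=J^{-1/2}$, so that the number of tests is of the same order as the number of cases. Ungrouped data give the rate $J^{-4/5}$. On $\mathcal U_+$, so does the two-stage design. Random pooling cannot improve on $J^{-2/5}$. Table 1 shows how the best one-stage rate moves between these extremes.

Table 1. *Minimax risk for one-stage designs when $k=1$, $s=2$, $N=J^{3/2}$ and $\delta=J^{-1/2}$*

| Dimension | Order of $R_1$ |
|---|---|
| $d\le5$ | $J^{-4/5}$ |
| $6\le d\le14$ | $J^{-8/(d+5)}$ |
| $d=15$ | $J^{-2/5}(\log\log J/\log J)^{4/5}$ |
| $d\ge16$ | $J^{-2/5}$ |

For $6\le d\le14$, homogeneous pooling on a grid has maximal risk at least $cJ^{-(8+4/d)/(d+6)}$, which is larger by a power of $J$. The logarithmic factor at $d=15$ comes from exploiting unusually tight clusters. It shows that $h_1$ cannot be replaced by $H$ in Theorem 1.

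## 6. Imperfect tests and other limitations

Suppose that each result is misreported with fixed probabilities that depend only on the true status of the group. Such results can be simulated from (1), so all our lower bounds continue to hold. We do not claim that they remain sharp.

The lower bounds use the disjointness of the groups, and do not cover retesting or overlapping pools. The minimisations in (6) and Section 3·4 serve to establish the rates, and are not proposed as fast algorithms. We have not tried to optimise the constants.

## A. Technical arguments

We repeatedly use the facts that $h_0^{-\alpha}/2\le J\bar\nu\delta\le h_0^{-\alpha}$, $h_0\le1$ and $h_0\le h_1\le2$.

### A·1. *Averaging over directions*

Let $\phi$ be infinitely differentiable and supported in $(0,1)^k$, with $\int\phi^2=1$, and orthogonal to all polynomials of degree at most $d$. A normalised partial derivative of order $d+1$ of a smooth bump has these properties.

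Put $\rho(t)=\int\phi(t+y)\phi(y)\,dy$. Then $|\rho|\le1$, $\rho$ vanishes for $|t|>k^{1/2}$, and $\rho$ is orthogonal to the same polynomials. With $B$ uniformly distributed over the matrices with orthonormal columns, define

$$K(z)=E\{\rho(B^{\mathrm T}z)\}\quad(z\in\mathbb R^d).$$

The next lemma is the reason why the shape of a group does not help. It uses vanishing moments to localise an average of ridge functions, an idea familiar from ridgelet analysis (Candès, 1999).

**Lemma 1.** *We have $|K(z)|\le C(1+|z|)^{-d-2}$ and $\int K=0$.*

*Proof.* If $k=d$, then $K$ is bounded and compactly supported, and $\int K=\int\rho=0$.

If $k<d$, then $B^{\mathrm T}z/|z|$ has a density $q(t)$ proportional to $(1-|t|^2)^{(d-k-2)/2}$ on the unit ball. This density is smooth on $|t|\le1/2$. For $|z|\ge2k^{1/2}$,

$$K(z)=|z|^{-k}\int\rho(t)\,q(t/|z|)\,dt.$$

Subtracting from $q$ its Taylor polynomial of degree $d$ at the origin leaves the integral unchanged. Hence $|K(z)|\le C|z|^{-k-d-1}$, which gives the first claim.

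By the same orthogonality, as $\tau\downarrow0$,

$$\int K(z)e^{-\tau|z|^2}dz=(\pi/\tau)^{(d-k)/2}\int\rho(t)e^{-\tau|t|^2}dt=O\{\tau^{(k+1)/2}\}.$$

The second claim follows by dominated convergence. $\square$

### A·2. *An information inequality*

Let $0<h\le c_1$, where $c_1$ is a small constant. Let $B$ have any distribution, and let $\omega$ be uniform on $[0,1]^k$, with $B$, $\omega$ and the covariates independent. Put

$$\phi_l(x)=\phi(B^{\mathrm T}x/h-l-\omega)\quad(l\in\mathbb Z^k).$$

Let $\mathcal L$ be the set of $l$ for which the cube $h(l+\omega+[0,1]^k)$ lies in the ball of radius $1/4$ about $B^{\mathrm T}x_0$, where $x_0$ is the centre of $A$. Summing over nonempty groups, define

$$T_j=\sum_{l\in\mathcal L}\Big\{\sum_{i\in G_j}\phi_l(X_i)\Big\}^2,\qquad W=\sum_jT_j\min(\delta n_j^{-1},n_j^{-2}).$$

We use the prior

$$u_\theta(x)=g_0(B^{\mathrm T}x)+c_0h^s\sum_{l\in\mathcal L}\theta_l\phi_l(x),\qquad g_0(t)=2+\sin(t_1/d^{1/2}),$$

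where the $\theta_l$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$.

The bumps have disjoint supports, so the perturbation of $g_0$ has $\|\cdot\|_s$-norm at most $Cc_0$. We choose $c_0$ to make this at most $1/L$. Since $\|g_0\|_s\le3$, $g_0\ge1$ and $\partial_1g_0(t)\ge3/L$ for $|t|\le d^{1/2}$, we have $u_\theta\in\mathcal U_+$.

**Lemma 2.** *For any sequential design and any estimator, both of which may use $f$ and $B$,*

$$E\|\hat u-u_\theta\|^2\ge\frac{ch^{2s}}{1+h^\alpha E(W)},$$

*where the expectations include the prior.*

*Proof.* Condition on $(B,\omega)$, and let $M=|\mathcal L|\asymp h^{-k}$. Since $A$ contains the ball of radius $1/2$ about $x_0$, we have $\|\phi_l\|^2\ge ch^k$ for $l\in\mathcal L$. Projecting $\hat u-g_0(B^{\mathrm T}\cdot)$ on the orthogonal functions $\phi_l$ gives estimators $\hat\theta_l$ with

$$\|\hat u-u_\theta\|^2\ge ch^{2s+k}\sum_{l\in\mathcal L}(\hat\theta_l-\theta_l)^2.$$

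Given the covariates, the earlier tests and $G_j$, the $j$th test is negative with probability $e^{-\Lambda_j}$, where $\Lambda_j=\delta\sum_{i\in G_j}u_\theta(X_i)\ge\delta n_j/L$. The scores of successive tests are martingale differences. Hence the Fisher information for $\theta_l$ is

$$I_l=c_0^2h^{2s}E_\theta\sum_j\frac{\delta^2}{e^{\Lambda_j}-1}\Big\{\sum_{i\in G_j}\phi_l(X_i)\Big\}^2.$$

As $e^x-1\ge\max(x,x^2/2)$ for $x\ge0$, we have $\sum_lI_l\le Ch^{2s}E_\theta(W)$.

The van Trees inequality (Gill & Levit, 1995) applies to a smooth likelihood and an absolutely continuous prior density that vanishes at the ends of its support. It bounds the Bayes squared error below by the reciprocal of the sum of the expected Fisher information and the information of the prior. The latter is $\pi^2$ here.

Apply it to each $\theta_l$ given the other coordinates. By Jensen's inequality and the Cauchy–Schwarz inequality,

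$$\sum_{l\in\mathcal L}E\{(\hat\theta_l-\theta_l)^2\mid B,\omega\}\ge\frac{M^2}{\pi^2M+Ch^{2s}E(W\mid B,\omega)}.$$

Now use $M\asymp h^{-k}$, and average over $(B,\omega)$ by Jensen's inequality. $\square$

### A·3. *Proofs of the lower bounds*

*Proof of Theorem 3(i).* The $\phi_l$ are bounded and have disjoint supports, so $T_j\le Cn_j^2$. Therefore

$$W\le C\sum_j\min(\delta n_j,1)\le C\min(N\delta,J).$$

Apply Lemma 2 with $h=c_1h_0$. $\square$

*Proof of the lower bound in Theorem 1.* Let $\nu$ be the largest integer in $[1,\bar\nu]$ with $v_\nu<h_1^d$. It exists because $v_1=0$. By (4),

$$J\nu\delta\le h_1^{-\alpha}.\tag{A1}$$

If $\nu=\bar\nu$, then $h_1\le2^{1/\alpha}h_0$ and Theorem 3(i) suffices. We may therefore assume that $\nu<\bar\nu$, so that $v_{\nu+1}\ge h_1^d$.

Fix $c_2\le c_1/2$ with $c_2^d\le(eL)^{-2}$, and choose $h\in[c_2h_1/2,c_2h_1]$ such that $1/h$ is an integer. Take $B$ to be uniformly distributed.

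In a one-stage design, the covariates and groups are independent of $(B,\omega)$. Enlarge the sum in $T_j$ to all $l\in\mathbb Z^k$, and average first over $\omega$ and then over $B$. This gives

$$E_{B,\omega}(T_j)\le\sum_{i,i'\in G_j}K\{(X_i-X_{i'})/h\}.\tag{A2}$$

Divide $A$ into cubes $Q$ of side $h$. Let $N_Q$ be the number of sample points in $Q$, and let $m_j$ be the largest number of members of $G_j$ in any one cube. For fixed $i$, summing the bound in Lemma 1 cube by cube shows that the sum over $i'$ in (A2) is at most $Cm_j$. Hence

$$E_{B,\omega}(W)\le C\delta\sum_jm_j\le C\delta\Big\{J\nu+\sum_Q(N_Q-\nu)_+\Big\}.$$

The last step holds because the groups are disjoint and $x\mapsto(x-\nu)_+$ is superadditive on $[0,\infty)$. The right-hand side no longer depends on the design.

For integers $x\ge0$ we have $(x-\nu)_+\le\binom{x}{\nu+1}$. Using also $h^d\le c_2^dv_{\nu+1}$ and (3),

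$$
\begin{aligned}
E\sum_Q(N_Q-\nu)_+&\le h^{-d}\Big(\frac{eLNh^d}{\nu+1}\Big)^{\nu+1}=(eL)^{\nu+1}\frac{N}{\nu+1}\Big(\frac{Nh^d}{\nu+1}\Big)^{\nu}\\
&\le(eL)^{\nu+1}c_2^{d\nu}J\le J.
\end{aligned}
$$

By (A1), $E(W)\le CJ\nu\delta\le Ch_1^{-\alpha}$. Lemma 2 completes the proof. $\square$

*Proof of Theorem 2.* In both parts we apply Lemma 2 with bandwidth $c_1$ times the stated value.

For (i), let $B$ consist of the first $k$ coordinate vectors. Then $E\{\phi_l(X_i)\mid\omega\}=0$ for $l\in\mathcal L$. Given the groups, the cross terms in $T_j$ have mean zero, so $T_j$ has mean at most $Cn_j$. Thus $E(W)\le CJ\delta$.

For (ii), let $B$ be uniform and put $r=J^{1/d}$. Given $n_j$, the covariates in $G_j$ are independent and uniform on a cube of side $1/r$. The difference of two of them has density $r^d\prod_{a=1}^d(1-r|z_a|)_+$, which differs from $r^d$ by at most $Cr^{d+1}|z|$.

By Lemma 1, $\int K=0$ and $\int|z||K(z)|\,dz<\infty$. Each off-diagonal term in (A2) therefore has conditional mean at most $C(rh)^{d+1}$. It follows that $E(W)\le C\delta\{J+N(rh)^{d+1}\}$, and so $h^\alpha E(W)\le C$. $\square$

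### A·4. *Three lemmas for the upper bounds*

**Lemma 3.** *Suppose that $J'$ groups of size $\nu\le1/\delta$ are tested, and let $\eta=\min_{w\in\mathcal N}\|w-u\|_\infty$. Conditionally on the covariates and the groups, the estimator (6) satisfies*

$$E\|\hat u-u\|^2\le C\Big(\frac{\log|\mathcal N|}{J'\nu\delta}+\eta^2+D\Big).$$

*Proof.* Let $w_0$ attain $\eta$, and put $\kappa=\nu\delta$. Define vectors $\xi$, $y(w)$ and $z$ by

$$\xi_j=Y_j^*-\pi_j(u),\qquad y_j(w)=\pi_j(w)-\pi_j(w_0),\qquad z_j=\pi_j(u)-\pi_j(w_0).$$

Then $|y_j(w)|\le L\kappa$ and $|z_j|\le\kappa\eta$. By (6), $|y(\hat u)|^2\le2(\xi+z)^{\mathrm T}y(\hat u)$. Therefore

$$|y(\hat u)|^2/4\le\max_{w\in\mathcal N}S(w)+2J'\kappa^2\eta^2,\qquad S(w)=2\xi^{\mathrm T}y(w)-|y(w)|^2/4.$$

The $\xi_j$ are independent centred Bernoulli variables with success probabilities at most $L\kappa$. Hence $E(e^{t\xi_j})\le\exp(L\kappa t^2)$ for $|t|\le1$. With $t=1/(16L\kappa)$ this gives $E\{e^{tS(w)}\}\le1$, and so $E\max_wS(w)\le16L\kappa\log|\mathcal N|$.

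Finally, $|y_j(w)|\ge e^{-L}\kappa|\bar w_j-\bar w_{0,j}|$. By (9),

$$\|\hat u-w_0\|^2\le2L\big\{D+e^{2L}|y(\hat u)|^2/(J'\kappa^2)\big\}.$$

Since $\|w_0-u\|\le\eta$, the result follows. $\square$

For a partition of $A$ into cells $Q$ of equal volume, let $e_Q(\Delta)=\inf_Q\Delta^2$, and let $\bar e(\Delta)$ be the average of $e_Q(\Delta)$ over all cells.

**Lemma 4.** *Apply the selection step, with $2\le\nu\le\bar\nu$, to a fixed set of at least $N/3$ individuals. Suppose that $\|\Delta\|^2\le6\bar e(\Delta)+\zeta$ whenever $\Delta$ is a difference of two members of $\mathcal N$. Then*

$$E(D)\le\zeta+C(1+\log|\mathcal N|)/J.$$

*For $\nu=1$ the same bound holds with $\zeta=0$.*

*Proof.* Put $\tau=(J\nu/N)^{1/(\nu-1)}\le1$, so that $v_\nu=\nu\tau/N$ and $\tau^\nu/v_\nu=J$. An individual is retained and lies in a given cell with probability $v/L$. By (5), the count in a cell is binomial with mean at least $8\nu\tau$.

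We claim that a cell is full with probability at least $\tau^\nu/2$. If $\tau>1/2$, Chebyshev's inequality shows that the probability is at least $1/2$. If $\tau\le1/2$, take $\nu$ disjoint batches of at least $N/(6\nu)$ individuals. Each batch contributes to the cell with probability at least $1-e^{-4\tau}\ge\tau$, and the claim follows by independence.

The mean number of full cells is thus at least $\tau^\nu/(2v)\ge J/(2^{d+1}C_1)\ge2J'$. Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev & Proschan, 1983), so the variance of this number is at most its mean. There are therefore at least $J'$ full cells, except with probability at most $C/J$. Since $D\le L$, the exceptional event contributes at most $C/J$ to $E(D)$.

Condition on there being at least $J'$ full cells. The counts are exchangeable, so the chosen cells $Q_1,\ldots,Q_{J'}$ are a simple random sample of all cells. Each cell is convex and $\Delta$ is continuous, so $\bar\Delta_j$ is a value of $\Delta$ on $Q_j$. Thus $\bar\Delta_j^2\ge e_{Q_j}(\Delta)$.

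The mean of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). Also $0\le e_Q\le L^2$, and $e^{-x}\le1-x/2$ on $[0,1]$. Consequently

$$E\exp\Big[L^{-2}\Big\{J'\bar e(\Delta)/2-\sum_je_{Q_j}(\Delta)\Big\}\Big]\le1.$$

Summing over the at most $|\mathcal N|^2$ differences and using Jensen's inequality, we obtain

$$E\max_\Delta\Big\{\bar e(\Delta)/2-\frac1{J'}\sum_j\bar\Delta_j^2\Big\}\le\frac{2L^2\log|\mathcal N|}{J'}.$$

Since $L\ge6$, we have $\|\Delta\|^2/(2L)\le\bar e(\Delta)/2+\zeta$, which proves the bound.

If $\nu=1$, apply the same exponential inequality to the independent variables $\Delta(X_j)^2$, whose mean is at least $\|\Delta\|^2/L$. $\square$

**Lemma 5.** *There is an integer constant $M_0$ with the following property. If the cells are cubes of side $b$ and $1/b$ is a multiple of $M_0$, then $\|\Delta\|^2\le6\bar e(\Delta)+Cb^{2s}$ for every difference $\Delta$ of two members of $\mathcal U$.*

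*Proof.* Combine the cells into cubes of side $M_0b$. On one such cube, let $\sigma$ be the root mean square of $\Delta$, and let $P$ be the Taylor polynomial of $\Delta$ of degree $\ell$ at the centre. Then $|\Delta-P|\le C(M_0b)^s$ there. By scaling and the equivalence of norms on polynomials of degree at most $\ell$,

$$|\nabla P|\le C(M_0b)^{-1}\{\sigma+(M_0b)^s\}.$$

Hence, for $x$ in a cell $Q$ of this cube,

$$|\Delta(x)|\le e_Q(\Delta)^{1/2}+C\sigma/M_0+C(M_0b)^s,$$

where $C$ does not depend on $M_0$. Square this inequality and average over the cube. If $3C^2/M_0^2\le1/2$, the term in $\sigma^2$ can be absorbed on the left. Averaging over the cubes gives the result. $\square$

### A·5. *Proofs of the upper bounds*

If $J$ is bounded, then $h_0$ and $h_1$ are bounded away from zero, and any fixed member of $\mathcal U$ is an adequate estimator. We therefore take $J$ to be large.

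On a bounded convex subset of $\mathbb R^k$, a ball in the norm $\|\cdot\|_s$ has $\eta$-entropy at most $C\eta^{-k/s}$ in the supremum norm (van der Vaart & Wellner, 1996, Theorem 2.7.1). Since $g$ is Lipschitz, discretising $B$ adds only $C\log(2+1/\eta)$. Thus each of the $h^s$-nets in Section 3 has logarithmic cardinality at most $Ch^{-k}$.

*Proof of the upper bound in Theorem 1.* For the value of $\nu$ that attains (4), we have $J\ge J\nu\delta\ge h_1^{-\alpha}$. If $\nu\ge2$, we also have $b\le Cv_\nu^{1/d}\le Ch_1$. Lemmas 4 and 5 give

$$E(D)\le C(h_1^{2s}+h_1^{-k}/J)\le Ch_1^{2s}.$$

Lemma 3, with $\eta\le h_1^s$, then bounds the risk by $Ch_1^{2s}$. Choosing the groups to minimise $D$ preserves this bound and does not require $f$. $\square$

*Proof of Theorem 3(ii).* Write $h=h_0$, $\nu=\bar\nu$ and $\kappa=\nu\delta\le1$, so that $(J\kappa)^{-1}\le2h^{2s+1}$.

Consider the first stage. The number retained in each block is binomial with mean at least $N/\{8L(d+1)\}\ge2J''\nu$. Hence every block supplies enough individuals, except with probability at most $C/N$.

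Given the numbers retained, the retained covariates in block $r$ are independent with density $f_r$. When there are enough of them, the $\pi_j(w)$ in that block are independent, lie in $[0,L\kappa]$ and have mean $\Pi_r(w)$. Hoeffding's inequality, a union bound and the fact that $D'\le L^2$ give

$$E(D')\le C(1+\log|\mathcal N_0|)/J\le Ch^{2s}.$$

The same bound holds for the groups that minimise $D'$.

Both $\pi_j$ and $\Pi_r$ are Lipschitz on $\mathcal U$, with constant $\kappa$ in the supremum norm. Given the covariates and groups, $\bar Y_r$ has variance at most $L\kappa/J''$. Approximating $u$ by a member of $\mathcal N_0$, we find that

$$E\{\bar Y_r-\Pi_r(u)\}^2\le L\kappa/J''+C\kappa^2\{E(D')+h^{2s}\}\le C\kappa^2h^{2s}.$$

Now $1-\Pi_r(u)=(1-\mu_r)^\nu\ge e^{-L}$, and $y\mapsto y^{1/\nu}$ has derivative at most $e^L/\nu$ on $[e^{-L},1]$. Hence $E(\hat\mu_r-\mu_r)^2\le C\delta^2h^{2s}$.

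For $u\in\mathcal U_+$ the integral in (8) is at least $c$. For nonzero vectors, $\big|\,y/|y|-z/|z|\,\big|\le2|y-z|/|z|$. It follows that

$$E|\hat\beta-\beta|^2\le Ch^{2s}.\tag{A3}$$

Now condition on the first stage, which is independent of the second half of the sample. The second-stage net approximates $u$ with error

$$\eta\le h^s+Ld^{1/2}|\hat\beta-\beta|.$$

Any difference $\Delta$ of two members of this net is a function of $\hat\beta^{\mathrm T}x$ with Lipschitz constant $2L$. If $\nu\ge2$, the slabs have volume $v\le C/J$, and their widths $t_Q$ sum to at most $d^{1/2}$. Therefore

$$\|\Delta\|^2\le2\bar e(\Delta)+2v\sum_Q(2Lt_Q)^2\le2\bar e(\Delta)+C/J.$$

Whether or not $\nu\ge2$, Lemma 4 gives $E(D)\le Ch^{-1}/J\le Ch^{2s}$. By Lemma 3 and (A3), the risk is at most $Ch^{2s}$.

The procedure uses $(d+1)J''+J'\le J$ tests. The matching lower bound is part (i). $\square$

### A·6. *Proof of Corollary 1 and derivation of Table 1*

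For (i), take $\nu=\bar\nu$ in (4), and note that $v_{\bar\nu}\le1/J\le h_0^\alpha\le h_0^d$.

For (ii), first let $J=N\delta$ and put $x=\nu\delta\le1$. The choice $\nu=1$ in (4) gives $\delta^{-1/\alpha}h_0$. For $\nu\ge2$ we have $v_\nu\ge x^2/J$, so the maximum in (4) is at least

$$h_0\max\big(x^{-1/\alpha},\ x^{2/d}J^{1/\alpha-1/d}\big).$$

The factor multiplying $h_0$ diverges uniformly in $x$.

If instead $\delta$ and $n$ are fixed, then for each $\nu\ge2$ the term $v_\nu^{1/d}$ is a fixed multiple of $N^{-1/d}$. It eventually exceeds $(J\delta)^{-1/\alpha}$, so the minimum is attained at $\nu=1$.

For (iii), put $a(\nu)=(J\nu\delta)^{-1/\alpha}$ and $b(\nu)=(\nu/N)^{1/d}$. These functions cross at $\nu_c$, where both equal $(NJ\delta)^{-1/(\alpha+d)}$. Thus $H=a(\nu_H)$, where $\nu_H$ is the point of $[1,\min(N/J,1/\delta)]$ nearest to $\nu_c$.

Take $\nu=\lfloor\nu_H\rfloor$. Either $\nu=1$, or $\nu\le\nu_c$ and $v_\nu^{1/d}\le b(\nu)\le a(\nu)$. In both cases $h_1\le2^{1/\alpha}H$.

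Conversely, if $\nu>\lambda$ then $v_\nu\ge e^{-1}\nu/N$, so the maximum in (4) is at least $e^{-1/d}H$. If $\nu\le\lambda$, it is at least $a(\lambda)=(\nu_H/\lambda)^{1/\alpha}H$. This proves the general lower bound. It also settles the case $\nu_c\ge\lambda$, since then either $\nu_H\ge\lambda$ or $H=h_0\le h_1$.

If $\nu_c\le(J/N)^\epsilon$, then $H=a(1)$ and $H^d=\nu_c^{1+d/\alpha}/N\le(J/N)^\epsilon/N$. For $\nu\ge1+1/\epsilon$ this is at most $v_\nu$. For smaller $\nu$ we have $a(\nu)\ge(1+1/\epsilon)^{-1/\alpha}H$. $\square$

In Table 1, $\nu_c^{d+5}=J^{(15-d)/2}$, so the rows with $d\ne15$ follow from part (iii). For $d=15$, put $n=J^{1/2}$. The two terms in (4) are $N^{-1/15}\nu^{-1/5}$ and $N^{-1/15}\{\nu(\nu/n)^{1/(\nu-1)}\}^{1/15}$. The first decreases in $\nu$ and the second increases. They cross when $\nu^{4\nu-3}=n$, so that $\nu\asymp\log J/\log\log J$, and this gives the remaining row.
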